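# How Much Competition Is Enough: Optimal Traffic Flow with Multiple Planners on Single-Commodity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geffner, Karpas and Tennenholtz showed that, on Pigou's network, enough competition between patient route planners sustains the optimal flow in repeated play. Neither cars nor planners gain by deviating, and no collective punishment is used. We extend this result to every single-commodity network with continuous, non-decreasing costs and price of anarchy $\rho>1$.

For costs $a_ex^d+b_e$ with $a_e,b_e\ge0$, it suffices that no planner controls more than $(\rho-1)/d$ of the traffic. When collective punishment is understood in the Pareto sense, the number of equal planners needed in the worst case is exactly $\lceil d/(\rho-1)\rceil$. Polynomials of degree at most $d$ with non-negative coefficients require at most $d$ more. On series-parallel networks with convex, strictly increasing costs, a large enough number of planners suffices whatever their shares. For continuous costs, we also decide all three parts of the conjecture of Geffner et al.

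## 1 Introduction

A fleet of autonomous vehicles can be told where to drive, so in principle its operator can avoid the congestion caused by selfish routing. In practice, passengers can override a recommendation, and a road network is shared by several operators, each concerned with its own cars. An optimal flow will last only if neither passengers nor operators gain by leaving it.

Geffner, Karpas and Tennenholtz [6] model this as a repeated game between *planners*, each routing a fixed share of the traffic. They ask for strategies with four properties.

1. **Individual rationality:** no group of a planner's cars gains by disobeying.
2. **Resilience to competition:** no planner gains by changing its strategy.
3. **Optimality:** the total cost converges to the optimum after every history.
4. **No collective punishments:** no planner routes in a way that all planners would prefer it to change.

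Their main theorem concerns Pigou's network, whose top link costs $1$ and whose bottom link costs its load. Let $F$ be the bottom load in the Nash equilibrium of the one-shot game between the planners. The four properties can be achieved if $F>3/4$, and cannot be achieved if $F<3/4$. For general networks, they conjecture that small shares make the properties achievable, while too few planners or one dominant planner rule them out.

We prove the positive half of their theorem on all single-commodity networks with convex costs. The role of $F$ is played by the cost of a shortest path. We also give a second criterion that needs no convexity. In it, all planners punish by using the same flow, as though each controlled the largest share.

The second criterion ties the amount of competition needed to the price of anarchy $\rho$. For costs $a_ex^d+b_e$, shares of at most $(\rho-1)/d$ suffice, regardless of the size and shape of the network. For example, with quartic costs and $\rho=1.25$, sixteen equal planners always suffice, and fifteen fail on some network.

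A dominant planner, on the other hand, need not be an obstacle. On series-parallel networks with convex, strictly increasing costs, a fixed number of competitors is enough, however little traffic they control.

### 1.1 Related Work

The closest work is [6]. We take from it the model, the idea of accumulating punishment stages, and the averaging over small groups used in Lemma 3. Punishment by one-shot equilibrium play goes back to Friedman [5].

Berliant [2] applies the folk theorem to repeated commuting. Hoffmann et al. [9] rotate drivers through the routes of an optimal flow to make it fair. Wang and Anastasopoulos [12] study competing mediators under obedience constraints in a one-shot game. We know of no extension of the theorem of [6] beyond Pigou's network.

Several of our tools come from static routing. Haurie and Marcotte [8] showed, under regularity assumptions, that equilibria among many small planners approach the Wardrop equilibrium. Our function $\Psi_\beta$ with $\beta=1/n$ is the potential of Cominetti, Correa and Stier-Moses [4] for $n$ identical planners. Its gradient is the cost perceived by the partly altruistic drivers of Chen and Kempe [3]. One step in the proof of Theorem 2(a) is an instance of Hall's monotonicity of equilibrium cost in demand [7]. Lemma 5 is a version of a standard property of series-parallel networks; see Milchtaich [10].

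## 2 Model

### 2.1 Flow Networks

A network $G$ is a finite directed graph with a source and a sink. Each edge $e$ has a **continuous**, non-decreasing cost $c_e:[0,1]\to[0,\infty)$. Networks with several commodities appear only in Corollary 3 and Appendix B.

A *flow* $f$ is a probability distribution on the set $\mathcal P$ of simple source–sink paths, and $f_e$ is its load on $e$. We write $c(f)=(c_e(f_e))_e$ and

$$\langle g,c(f)\rangle=\sum_e g_e\,c_e(f_e).$$

The total cost of $f$ is $C(f)=\langle f,c(f)\rangle$, and its minimum is $\mathrm{OPT}$. The cost of a shortest path under $f$ is $\ell(f)=\min_g\langle g,c(f)\rangle$. We fix an upper bound $H>0$ on all path costs.

A flow $w$ is a *Wardrop flow* if $C(w)=\ell(w)$. The Wardrop flows are exactly the minimizers of

$$\Phi(f)=\sum_e\int_0^{f_e}c_e(x)\,dx,$$

and they all have the same cost $W$ [1]. **We assume throughout that $W>\mathrm{OPT}$.** Then $\mathrm{OPT}>0$, since a flow of cost zero is a Wardrop flow. The price of anarchy is $\rho=W/\mathrm{OPT}>1$.

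Since costs are continuous and non-decreasing, any two flows satisfy

$$\Phi(f')-\Phi(f)\le\langle f'-f,c(f')\rangle,\quad\text{with equality only if }c(f')=c(f).\tag{2.1}$$

### 2.2 Routing Games with Multiple Planners

A game $\Gamma=(G,\boldsymbol\alpha)$ has $n$ planners with shares $\alpha_i>0$ that sum to $1$. We write $\alpha^*=\max_i\alpha_i$. The cars of each planner are indexed by $[0,1]$.

At every stage, each planner recommends a path to each of its cars. Planners may randomize, independently of one another. A planner observes its own past recommendations and the past aggregate flows. It does not observe who deviated.

A *group* is a set $S$ of positive measure among the cars of one planner $i$, and its *mass* is $\alpha_i|S|$. A group may *defect* by choosing its own paths as a function of what it has seen. Our positive results allow it to see the current recommendations too. Our negative results use only defections to fixed paths.

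The stage cost of a planner or group is the average cost of its cars. Its total cost is the expected sum of its stage costs, discounted by $\lambda\in(0,1)$.

### 2.3 Desiderata

We require the following of a strategy profile $\vec\sigma$, after every history $h$.

- **(1) Individual rationality.** For every defection by a group, there is $\lambda_0<1$ such that the defection does not lower the group's total cost for any $\lambda>\lambda_0$.
- **(2) Resilience to competition.** The same holds for every change of strategy by a planner.
- **(3) Optimality.** The expected cost of the flow at stage $k$ tends to $\mathrm{OPT}$ as $k\to\infty$.
- **(4) No collective punishments.** At every later stage, a change of strategy by one planner that lowers some planner's expected stage cost raises another's.

We call $\Gamma$ *implementable* if some profile satisfies (1)–(4).

Property (4) is stated in its Pareto form. The formal definition in [6], with its inequality oriented for costs, is weaker:

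- **(4⁻)** No change of strategy by one planner strictly lowers the expected cost of every planner at some later stage.

All our positive results therefore hold under both definitions. We work with (4) because the impossibility argument of [6] needs it: relieving Pigou's bottom link does not strictly help a planner who uses only the top link. Appendix A treats (4⁻).

### 2.4 One-Shot Routing Games

A *stage profile* is a tuple of flows $(g^1,\dots,g^n)$. Its *aggregate* is $f=\sum_i\alpha_ig^i$, and planner $i$ pays $\langle g^i,c(f)\rangle$. It is a *planner equilibrium* if no planner can pay less by changing its own flow.

For $\beta\in(0,1)$, a *$\beta$-flow* is a global minimizer of

$$\Psi_\beta=\beta C+(1-\beta)\Phi.$$

Such a flow exists by compactness.

## 3 Main Results

Our first result gives two sufficient conditions for implementability.

**Theorem 1.** *A single-commodity game $\Gamma$ is implementable if either of the following holds.*

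*(i) For some $\beta\in[\alpha^*,1)$, some $\beta$-flow $f$ has $\ell(f)\ge\mathrm{OPT}$.*

*(ii) The costs are convex, and there is a planner equilibrium in which every planner pays more than $\mathrm{OPT}$ and whose aggregate $f$ has $\ell(f)\ge\mathrm{OPT}$.*

On Pigou's network, $\ell(f)$ is the bottom load and $\mathrm{OPT}=3/4$. So (ii) contains the positive half of [6, Theorem 2], as well as the positive boundary case sketched in Appendix A of that paper.

Condition (i) leads to explicit thresholds. For an integer $d\ge1$, let

$$\rho_d=\bigl(1-d(d+1)^{-(d+1)/d}\bigr)^{-1}.$$

This is the largest price of anarchy for polynomial costs of degree at most $d$ with non-negative coefficients [11].

**Theorem 2.** *The following hold for single-commodity games.*

*(a) If every cost has the form $a_ex^d+b_e$ with $a_e,b_e\ge0$, and $\alpha^*\le\frac{\rho-1}{d}$, then $\Gamma$ is implementable.*

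*(b) If every cost is a polynomial of degree at most $d$ with non-negative coefficients, and $\alpha^*\le\frac{\rho-1}{\rho d}$, then $\Gamma$ is implementable.*

*(c) For every $\rho\in(1,\rho_d]$ there is a network with costs as in (a) and price of anarchy $\rho$ on which no game with $n<\frac d{\rho-1}$ planners has a profile satisfying (1) and (4).*

On series-parallel networks with convex, strictly increasing costs, no bound on the shares is needed.

**Theorem 3.** *Let $G$ be series-parallel, with convex and strictly increasing costs. There is a number $N$, depending on $G$ and its costs, such that every game on $G$ with at least $N$ planners is implementable, whatever their shares.*

The theorems are proved in Sections 4–6. We first draw three consequences.

**Corollary 1.** *For every single-commodity network there is $\beta>0$ such that all games with $\alpha^*\le\beta$ are implementable.*

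*Proof.* Choose a $\beta$-flow $f^\beta$ for each $\beta$. As $\beta\to0$, $\Psi_\beta$ converges uniformly to $\Phi$, so every limit point of $f^\beta$ is a Wardrop flow. Hence $\ell(f^\beta)\to W>\mathrm{OPT}$, and Theorem 1(i) applies. ∎

**Corollary 2.** *Fix $\rho\in(1,\rho_d]$. The least $n$ for which the game with $n$ equal planners is implementable on every single-commodity network with price of anarchy $\rho$ and costs as in Theorem 2(a) is*

$$\left\lceil\frac d{\rho-1}\right\rceil.$$

*For costs as in Theorem 2(b), the least such $n$ exceeds this number by at most $d$.*

*Proof.* Apply Theorem 2 with $\alpha^*=1/n$, noting that $\frac{\rho d}{\rho-1}=\frac d{\rho-1}+d$. ∎

Conjecture 1 of [6] makes three assertions about every multi-commodity network with $W>\mathrm{OPT}$:

- (a) The desiderata can be met if all shares are small enough.
- (b) Properties (1), (2) and (4⁻) are incompatible if there are at most $N$ planners, for some $N$.
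- (c) They are also incompatible if one share is close enough to $1$.

**Corollary 3.** *For continuous costs, and under either (4) or (4⁻):*

- *Assertion (a) is true for one commodity and false for two.*
- *Assertion (b) is true with $N=1$, and on some networks no larger $N$ works.*
- *Assertion (c) is false, even for two parallel links with affine costs.*

*Proof.* Corollary 1 gives (a) for one commodity. Appendix B gives the counterexample with two commodities and proves (b) with $N=1$.

On two links with costs $1$ and $2x/3$, the $\frac12$-flow and the Wardrop flow both use only the second link. Thus $\ell=W=2/3>5/8=\mathrm{OPT}$, and two equal planners suffice by Theorem 1(i).

On two links with costs $1+x$ and $x$, we have $W=1$ and $\mathrm{OPT}=7/8$. Theorem 3 then gives implementable games with $\alpha^*$ arbitrarily close to $1$. ∎

## 4 Proof of Theorem 1

We isolate two properties that a punishment should have. Consider a stage profile $(g^1,\dots,g^n)$ with aggregate $f$.

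- It is *admissible* if every change of flow by one planner, possibly random, that lowers some planner's expected cost raises another's.
- It is *deterrent* if, for every planner $i$, every $\mu\in(0,\alpha_i]$ and every flow $g$,

$$\bigl\langle g,\,c\bigl(f+\mu(g-g^i)\bigr)\bigr\rangle>\mathrm{OPT}.\tag{4.1}$$

Inequality (4.1) says that a representative sample of planner $i$'s cars, of mass $\mu$, pays more than $\mathrm{OPT}$ however it reroutes itself.

### 4.1 From One Stage to the Repeated Game

**Proposition 1.** *If some stage profile is admissible and deterrent, then $\Gamma$ is implementable. The bound $\lambda_0$ can be chosen to depend only on $\Gamma$, the history and the mass of the deviator.*

*Proof.* **Lotteries.** We first make every group nearly representative. A planner realizes a flow $q$ *with $M$ blocks* as follows. It cuts $[0,1]$ into $M$ equal intervals and views each as a circle. It divides each circle into arcs of relative lengths $q(P)$, for $P\in\mathcal P$, and rotates the arcs by a uniformly random amount. Rotations are independent across circles and stages. The cars in the arc of $P$ are told to take $P$.

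The planner's flow is then exactly $q$. Let $z$ be the distribution of the paths recommended to one of its groups $S$, of mass $\mu$. Then $\mathbb Ez=q$. Moreover, $z_e$ is a sum of independent contributions, one per block. The contribution of a block $I$ lies in $[0,u_I]$, where $u_I=|S\cap I|/|S|$. Since $\sum_Iu_I=1$ and $u_I\le1/(M\mu)$,

$$\operatorname{Var}z_e\le\frac1{M\mu}.\tag{4.2}$$

For each integer $m\ge1$, compactness gives $\gamma_m>0$ such that the left side of (4.1) is at least $\mathrm{OPT}+2\gamma_m$ whenever $\mu\ge1/m$. Choose $\varepsilon>0$ so that changing all loads by at most $\varepsilon$ changes each path cost by at most $\gamma_m/2$.

Let $q=g^i$ and $\mu\ge1/m$. By (4.2) and Chebyshev's inequality, each event $|z_e-g^i_e|>\varepsilon$ has probability at most $m/(M\varepsilon^2)$. Costs are non-negative, so there is $M_m$ such that

$$\mathbb E\Bigl[\min_g\bigl\langle g,c(f+\mu(g-z))\bigr\rangle\Bigr]\ge\mathrm{OPT}+\gamma_m\tag{4.3}$$

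for all $M\ge M_m$ and all groups of mass $\mu\ge1/m$. We may take $\gamma_m$ non-increasing and $M_m$ non-decreasing in $m$. Put $L_m=\lceil2H/\gamma_m\rceil$.

**The strategies.** Fix an optimal flow $f^*$. The planners keep a *debt* $D$ and an index $m$, initially $0$ and $1$.

- If $D=0$, every planner realizes $f^*$ with $M_m$ blocks.
- If $D>0$, planner $i$ realizes $g^i$ with $M_m$ blocks, and $D$ decreases by one. We call this a *punishment stage*.
- An *alarm* occurs if the observed loads differ from the prescribed ones. If the largest absolute difference is $\delta>0$, the planners replace $m$ by $\max\{m,\lceil1/\delta\rceil\}$ and then add $L_m$ to $D$.

The state depends only on observed loads, so all planners agree on it. Fix a history with debt $D_0$, and number the following stages $1,2,\dots$

**Properties (3) and (4).** Without further deviations, every stage $k>D_0$ has flow $f^*$, which gives (3). At such a stage, the $\boldsymbol\alpha$-weighted sum of the planners' costs is as small as possible, so (4) holds there. A stage $k\le D_0$ remains a punishment stage whatever one planner does, so admissibility gives (4) there.

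**Properties (1) and (2).** Consider a group of mass $\mu$ that deviates, possibly at random. A deviating planner is covered by taking the group of all its cars. Put

$$m_0=\lceil1/\mu\rceil,\qquad\gamma=\gamma_{m_0},\qquad L=L_{m_0}.$$

Every alarm now has $\delta\le\mu$. Each one therefore adds at least $L$ to the debt, and $m\ge m_0$ from the first alarm on.

Call stage $k$ *extra* if $k>D_0$ and it is a punishment stage. Call it *ordinary* otherwise. Which case applies is determined before the lotteries of that stage are drawn.

At an extra stage, the group's conditional expected cost is at least $\mathrm{OPT}+\gamma$ by (4.3). Had it never deviated, its expected cost there would be $\mathrm{OPT}$.

At an ordinary stage, the prescribed flows are those of obedient play. Following the current recommendations would thus give the same expected cost as in obedient play. If there is no alarm, the group puts exactly the recommended load on every edge, and its cost equals the cost of following them. If there is an alarm, it saves at most $H$.

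The deviation therefore raises the group's total cost by at least

$$\mathbb E\Bigl[\gamma\sum_{k\text{ extra}}\lambda^k-H\sum_{k\text{ ordinary, with alarm}}\lambda^k\Bigr].\tag{4.4}$$

We assign $L$ extra stages to each alarm at an ordinary stage. If $r$ alarms occur in stages $1,\dots,D_0$, then stages $D_0+1,\dots,D_0+rL$ are extra, and we divide them among these alarms. An alarm at an ordinary stage $k>D_0$ receives stages $k+1,\dots,k+L$.

These ranges lie in different runs of consecutive extra stages, so no stage is assigned twice. Each assigned stage comes at most $T=(D_0+1)(L+1)$ stages after its alarm. If $\lambda^T\ge1/2$, then $\gamma L\lambda^T\ge H$, and (4.4) is non-negative. ∎

### 4.2 Constructing the Punishment

Given a stage profile with aggregate $f$, a planner $i$, a mass $\mu\in(0,\alpha_i]$ and a flow $g$, write

$$f'=f+\mu(g-g^i),\qquad A=\langle g,c(f')\rangle-\langle g^i,c(f)\rangle,\qquad B=\langle g^i,c(f')-c(f)\rangle.$$

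Here $A$ is the change in cost for the cars that switch to $g$, and $B$ is the change for cars that keep following $g^i$.

**Lemma 1.** *Suppose that $\ell(f)\ge\mathrm{OPT}$ and that every planner pays more than $\mathrm{OPT}$. Suppose also that for each $i$ there is $\beta_i\ge\alpha_i$ such that*

$$\mu A+(\beta_i-\mu)B\ge0\quad\text{for all }\mu\in(0,\alpha_i]\text{ and all }g.\tag{4.5}$$

*Then the profile is deterrent.*

*Proof.* If $B\le0$, then (4.5) gives $A\ge0$. Hence $\langle g,c(f')\rangle\ge\langle g^i,c(f)\rangle>\mathrm{OPT}$.

Suppose that $B>0$. Since costs are non-decreasing,

$$\mu\langle g-g^i,c(f')-c(f)\rangle=\langle f'-f,c(f')-c(f)\rangle\ge0.$$

Therefore $\langle g,c(f')\rangle\ge\langle g,c(f)\rangle+B>\ell(f)\ge\mathrm{OPT}$. ∎

**Lemma 2.** *Let $f$ be a $\beta$-flow with $\beta\ge\alpha^*$. The profile $g^1=\dots=g^n=f$ satisfies (4.5) with $\beta_i=\beta$, and it is admissible.*

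*Proof.* We have

$$C(f')-C(f)=\mu A+(1-\mu)B\qquad\text{and}\qquad\langle f'-f,c(f')\rangle=\mu(A-B).$$

By the minimality of $f$ and (2.1),

$$0\le\Psi_\beta(f')-\Psi_\beta(f)\le\beta\bigl(\mu A+(1-\mu)B\bigr)+(1-\beta)\mu(A-B)=\mu A+(\beta-\mu)B.$$

This is (4.5).

Now let planner $i$ switch to a random flow $g$, so that $\mu=\alpha_i$. Its expected cost changes by $\mathbb EA$, and that of every other planner changes by $\mathbb EB$. Suppose that both changes are at most zero. We show that both vanish.

If $\alpha_i<\beta$, this follows by taking expectations in (4.5). If $\alpha_i=\beta$, then $A\ge0$ always, so $A=0$ almost surely. The displayed chain then holds with equality. The equality case of (2.1) gives $c(f')=c(f)$, and so $B=0$ almost surely. ∎

*Proof of Theorem 1(i).* We have $C(f)>\mathrm{OPT}$. Otherwise $C(f)=\ell(f)=\mathrm{OPT}$, which would give $W=\mathrm{OPT}$. By Lemmas 1 and 2, the profile $(f,\dots,f)$ is admissible and deterrent, and Proposition 1 applies. ∎

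*Proof of Theorem 1(ii).* Planner $i$ does not gain by playing $g^i+\frac{\mu}{\alpha_i}(g-g^i)$. This is (4.5) with $\beta_i=\alpha_i$, so the equilibrium is deterrent by Lemma 1.

For admissibility, suppose that a random change does not raise planner $i$'s expected cost. Almost surely, its new flow $g$ is then a best response. Let $f'$ be the resulting aggregate. By convexity, playing $(g+g^i)/2$ would cost planner $i$ at most

$$\Bigl\langle\frac{g+g^i}2,\frac{c(f)+c(f')}2\Bigr\rangle=\frac{\langle g^i,c(f)\rangle+\langle g,c(f')\rangle}2-\frac{\langle f'-f,c(f')-c(f)\rangle}{4\alpha_i}.$$

This cannot be less than the cost of a best response. Hence all the non-negative terms $(f'_e-f_e)(c_e(f'_e)-c_e(f_e))$ vanish. So $c(f')=c(f)$, and no planner's cost changes. The equilibrium is thus admissible, and Proposition 1 applies. ∎

## 5 Proof of Theorem 2

### 5.1 Sufficient Shares

Let $f$ be a $\beta$-flow and $w$ a Wardrop flow. Put

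$$\tilde c_e(x)=c_e(x)+\beta xc_e'(x),\qquad\tilde W=\langle f,\tilde c(f)\rangle.$$

The gradient of $\Psi_\beta$ at $f$ is $\tilde c(f)$, so $\langle g,\tilde c(f)\rangle\ge\tilde W$ for every flow $g$. For the costs in (a) and (b) we have $\tilde c_e\le(1+d\beta)c_e$. It follows that

$$\ell(f)\ge\frac{\tilde W}{1+d\beta}.\tag{5.1}$$

Let $\kappa>1$. The inequalities $\langle w,\tilde c(f)\rangle\ge\tilde W$ and $\langle f,c(w)\rangle\ge W$ give

$$(\kappa-1)(\tilde W-W)\ge\sum_e(\kappa f_e-w_e)\bigl(\tilde c_e(f_e)-c_e(w_e)\bigr).\tag{5.2}$$

**Part (a).** Take $\beta=(\rho-1)/d$. We first check that $\beta<1$. An optimal flow $f^*$ is not a Wardrop flow, so

$$W\le(d+1)\Phi(w)<(d+1)\Phi(f^*)\le(d+1)\mathrm{OPT}.$$

Now take $\kappa=(1+d\beta)^{1/d}$. The term of edge $e$ in (5.2) equals

$$a_e(\kappa f_e-w_e)\bigl((\kappa f_e)^d-w_e^d\bigr)\ge0.$$

Thus $\tilde W\ge W$, and (5.1) gives $\ell(f)\ge W/\rho=\mathrm{OPT}$. Theorem 1(i) applies.

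**Part (b).** Take $\beta=(\rho-1)/(\rho d)<1$ and $\kappa=1+\beta$. We claim that, for $x,y\ge0$ and $j\in\{0,\dots,d\}$,

$$\bigl((1+\beta)x-y\bigr)\bigl((1+j\beta)x^j-y^j\bigr)\ge-\beta(d\beta)^2y^{j+1}.\tag{5.3}$$

For $j=0$ the left side is zero, so let $j\ge1$. If $y\le x$, both factors are non-negative. If $y\ge(1+\beta)x$, both are non-positive, since $(1+\beta)^j\ge1+j\beta$.

In the remaining case, $x<y<(1+\beta)x$, and the first factor lies in $(0,\beta y)$. Since $(1+\beta)^{-j}\ge1-j\beta$, the second factor is at least

$$\bigl((1+j\beta)(1+\beta)^{-j}-1\bigr)y^j\ge-j^2\beta^2y^j.$$

This proves (5.3).

Apply (5.3) to each monomial of each $c_e$, with $x=f_e$ and $y=w_e$. Then (5.2) gives $\tilde W\ge(1-d^2\beta^2)W$. By (5.1),

$$\ell(f)\ge(1-d\beta)W=W/\rho=\mathrm{OPT},$$

and Theorem 1(i) applies again. ∎

### 5.2 The Matching Lower Bound

The next lemma extends the averaging argument of [6].

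**Lemma 3.** *Let $\vec\sigma$ be a strategy profile. Suppose there are a flow $g$ and $\eta>0$ such that, after every history, the aggregate $f$ recommended for the next stage satisfies $\mathbb E\langle g,c(f)\rangle\le\mathrm{OPT}-\eta$. Then $\vec\sigma$ violates (1).*

*Proof.* Split each planner's cars into $m$ equal groups. Suppose that one group always distributes itself according to $g$. The actual loads then stay within $1/m$ of the recommended ones. For large $m$, uniform continuity bounds the group's expected cost by $\mathrm{OPT}-\eta/2$ at every stage.

There are finitely many groups. If (1) held, a single $\lambda$ would make all these defections unprofitable. Every group's total cost under obedience would then be at most $(\mathrm{OPT}-\eta/2)\sum_k\lambda^k$. But the mass-weighted average of these costs is at least $\mathrm{OPT}\sum_k\lambda^k$, a contradiction. ∎

**Part (c).** Take a top link of cost $1$ and a bottom link of cost $ax^d$, with $a\ge1$. Then

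$$W=1,\qquad\mathrm{OPT}=1-\frac d{d+1}\bigl(a(d+1)\bigr)^{-1/d}.$$

As $a$ ranges over $[1,\infty)$, the price of anarchy takes every value in $(1,\rho_d]$.

Let $\vec\sigma$ satisfy (4), and fix a history. Let $x_i$ be the possibly random mass that planner $i$ next sends to the bottom link, and put $X=\sum_ix_i$. Planner $i$'s cost, multiplied by $\alpha_i$, is $\alpha_i-x_i+ax_iX^d$.

Replacing $x_i$ by $(1-\varepsilon)x_i$ raises no other planner's cost. By (4), it cannot lower the expected cost of planner $i$. Differentiating at $\varepsilon=0$ gives

$$\mathbb E\bigl[ax_iX^d+ad\,x_i^2X^{d-1}\bigr]\le\mathbb Ex_i.$$

Summing over $i$ and using $\sum_ix_i^2\ge X^2/n$, we obtain

$$(1+d/n)\,\mathbb E[aX^{d+1}]\le\mathbb EX.$$

Since $X^d$ is non-decreasing in $X$, we have $\mathbb E[X^{d+1}]\ge\mathbb E[X]\,\mathbb E[X^d]$. Hence

$$\mathbb E[aX^d]\le\frac1{1+d/n},$$

which also holds when $\mathbb EX=0$. If $n<d/(\rho-1)$, the right side is smaller than $1/\rho=\mathrm{OPT}$. Lemma 3, with $g$ concentrated on the bottom link, shows that (1) fails. ∎

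## 6 Proof of Theorem 3

The punishment in this section stations one small planner on every path. On a series-parallel network, any change in the loads then hurts one of them.

Let $p=|\mathcal P|$, let $n>p$, and order the shares so that $\alpha_1\ge\dots\ge\alpha_n$. The last $p$ planners are *sentinels*. Each sends all its traffic along one path, with one sentinel per path. Every other planner uses a fixed Wardrop flow $w$. Let $f$ be the aggregate of this *sentinel profile*.

**Lemma 4.** *On any single-commodity network, the sentinel profile is deterrent once $n$ exceeds a bound that does not depend on the shares.*

*Proof.* Let $U$ be the set of flows $f'$ with $\ell(f')\le\mathrm{OPT}$. It is compact, contains the optimal flows, and contains no Wardrop flow. Hence

$$\eta=\min_{f'\in U}\Phi(f')-\Phi(w)>0.$$

Assume $n-1>pH/\eta$. Since $\eta\le H$, this implies $n>p$.

Fix $i$, $\mu\in(0,\alpha_i]$ and $g$. Write $f-\mu g^i=(1-\mu)y$, where $y$ is a flow, and put $f'=\mu g+(1-\mu)y$. We must show that $\langle g,c(f')\rangle>\mathrm{OPT}$. This is immediate if $f'\notin U$, so let $f'\in U$.

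The sentinels are the $p$ smallest of planners $2,\dots,n$. Their total mass is therefore at most

$$\frac{p(1-\alpha_1)}{n-1}\le\frac{p(1-\mu)}{n-1}.$$

Thus $y=(1-\theta)w+\theta y'$ for some flow $y'$ and some $\theta\le p/(n-1)$. By (2.1),

$$\langle f'-y,c(f')\rangle\ge\langle f'-w,c(f')\rangle-\theta H\ge\eta-\theta H>0.$$

Finally, $g-f'=\frac{1-\mu}{\mu}(f'-y)$. It follows that $\langle g,c(f')\rangle>C(f')\ge\mathrm{OPT}$. ∎

A network is *series-parallel* if it is built from single edges by series and parallel compositions. In the next lemma, flows may have any total mass.

**Lemma 5.** *Let $x$ and $x'$ be flows in a series-parallel network, with the mass of $x'$ at least that of $x$. Some path has $x'_e\ge x_e$ on all its edges. If the loads of $x$ and $x'$ are not identical, the path can be chosen so that one of these inequalities is strict.*

*Proof.* We use induction on the network, the case of one edge being clear. In a series composition, concatenate the paths given by the two parts. In a parallel composition, use a part where $x'$ has strictly more mass than $x$, if there is one. Otherwise the masses agree in both parts. Then use a part where the loads differ, or either part if they differ nowhere. ∎

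*Proof of Theorem 3.* By Lemma 4 and Proposition 1, it remains to show that the sentinel profile is admissible. Let planner $i$ change its flow at random. Denote the new aggregate by $f'$ and its mean by $\bar f$. Jensen's inequality gives $\mathbb Ec_e(f'_e)\ge c_e(\bar f_e)$ for every edge.

Suppose first that the loads of $\bar f$ and $f$ differ. Lemma 5 gives a path $P$ on which $\bar f_e\ge f_e$, with at least one strict inequality. Since costs are strictly increasing, the expected cost of $P$ rises. Planner $i$ is not the sentinel of $P$, because that sentinel cannot increase the load of any edge of $P$. So the sentinel of $P$ stays on $P$ and is hurt.

Suppose instead that $\bar f_e=f_e$ for every edge. Then no edge becomes cheaper in expectation, so no other planner gains. Let $r_e$ be the load of the other planners on $e$. The function $x\mapsto xc_e(r_e+x)$ is convex, as a product of non-negative, non-decreasing convex functions. Planner $i$'s mean load on each edge is unchanged, so by Jensen's inequality it does not gain either. ∎

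## 7 Discussion

Enough competition between planners sustains the optimum on every single-commodity network with continuous, non-decreasing costs and $\rho>1$. For costs $a_ex^d+b_e$, the worst-case number of equal planners depends only on $d$ and $\rho$. It decreases as $\rho$ grows, because selfish routing is then a stronger threat. Theorem 3 shows that the obstruction caused by a dominant planner on Pigou's network depends on the constant cost of the top link.

Three questions remain open.

- Theorem 1 gives sufficient conditions, and Corollary 2 is exact in the worst case. We do not characterize implementability for each individual network and partition.
- For polynomials with mixed degrees, our upper and lower bounds differ by $d$ planners.
- With several commodities, it remains to determine which networks admit the desiderata when all shares are small.

## Appendix A: The Weaker Form of No Collective Punishments

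**The two forms differ on Pigou's network.** Consider the sentinel profile there. A change by any planner other than the top sentinel leaves that sentinel's cost at $1$. A change by the top sentinel cannot help the bottom sentinel. So no change strictly helps everyone.

For large $n$, Lemma 4 and the proof of Proposition 1 therefore give (1)–(3) and (4⁻) for all shares. This includes shares with $\alpha^*>1/2$, for which $F<3/4$. The negative half of [6, Theorem 2] must thus be read with (4).

**For affine costs, Corollary 2 also holds under (4⁻).** Only the lower bound needs a new proof.

**Proposition 2.** *For every $\rho\in(1,4/3]$ there is an affine network with price of anarchy $\rho$ on which $n<1/(\rho-1)$ equal planners cannot satisfy (1) and (4⁻).*

*Proof.* Put $a=4/\rho-2\in[1,2)$ and take Braess's network, with source $s$ and sink $t$. Edges $su$ and $vt$ cost $ax$, edges $sv$ and $ut$ cost $1$, and edge $uv$ costs $0$.

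Let $X$ and $Y$ be the loads on $su$ and $vt$, so that $X+Y\ge1$. The total cost is $2+X(aX-1)+Y(aY-1)$. It is minimized at $X=Y=1/2$, while the Wardrop flow has $X=Y=1/a$. Hence $W=2$ and $\mathrm{OPT}=1+a/2=2/\rho$.

Assume (4⁻) and fix a history. Let $x_i$ and $y_i$ be the masses that planner $i$ next sends over $su$ and $vt$. Denote means by bars, and put $T=\bar X+\bar Y$. By independence, planner $i$'s expected cost, divided by $n$, is

$$\frac2n+\bar x_i(a\bar X-1)+\bar y_i(a\bar Y-1)+a(\operatorname{Var}x_i+\operatorname{Var}y_i).$$

Suppose that $\bar x_i+\bar y_i>\max\{1/n,\,2/a-T\}$. The mean flow of planner $i$ then has positive mass on the path $suvt$. Let it play this mean flow deterministically, but with a small mass $\varepsilon$ moved from $suvt$ to each of the other two paths.

This lowers both $\bar x_i$ and $\bar y_i$ by $\varepsilon$, which strictly helps every other planner. It also helps planner $i$: its variance term disappears, and the rest of its cost has derivative $2-a(T+\bar x_i+\bar y_i)<0$ at $\varepsilon=0$. This contradicts (4⁻).

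Summing over $i$ gives $T\le\max\{1,\,n(2/a-T)\}$. The expected cost of $suvt$ is therefore

$$aT\le\max\Bigl\{a,\frac{2n}{n+1}\Bigr\}.$$

Both numbers are smaller than $\mathrm{OPT}$ when $n<1/(\rho-1)$, and Lemma 3 applies. ∎

## Appendix B: Several Commodities

In a multi-commodity network, every car has a fixed source–sink pair. A flow is a distribution on paths that gives each pair its prescribed mass. Wardrop flows are again the minimizers of $\Phi$, and (2.1) is unchanged.

**Proposition 3.** *There is a two-commodity affine network with $W>\mathrm{OPT}$ on which (1) and (3) are incompatible, however the cars are divided among planners.*

*Proof.* Let edge $uv$ cost $0$, edge $vt$ cost $x$, and edge $ut$ cost $3/2$. A mass of $1/4$ travels from $u$ to $t$, and a mass of $3/4$ travels from $v$ to $t$. If $vt$ has load $x\in[3/4,1]$, the total cost is

$$x^2+\tfrac32(1-x)=\tfrac{15}{16}+\bigl(x-\tfrac34\bigr)^2.$$

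Thus $\mathrm{OPT}=15/16$, while the Wardrop flow has $x=1$ and $W=1$.

Under (3), the expected mass on the path $uvt$ tends to zero. Some planner has a group of cars that all start at $u$, and the expected stage cost of this group tends to $3/2$. By always taking $uvt$, it pays at most $1$ per stage. This defection is profitable for all $\lambda$ close enough to $1$. ∎

**Proposition 4.** *On every multi-commodity network with continuous, non-decreasing costs and $W>\mathrm{OPT}$, a single planner cannot satisfy (1) and (4⁻).*

*Proof.* By (4⁻), the planner almost surely recommends an optimal flow after every history. Let $w$ be a Wardrop flow. The optimal flows form a compact set that contains no minimizer of $\Phi$. So there is $\eta>0$ with $\Phi(f)\ge\Phi(w)+\eta$ for every optimal $f$. For such $f$, (2.1) gives

$$\langle w,c(f)\rangle=C(f)-\langle f-w,c(f)\rangle\le\mathrm{OPT}-\eta.$$

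The proof of Lemma 3 now applies with $g=w$, once each of the $m$ groups is chosen to contain a $1/m$ fraction of every commodity. ∎
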